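\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Koz}{\mathsf{Koz}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Alg}{\mathbb A}
\newcommand{\Fin}{\mathbb B}
\newcommand{\Tab}{\mathcal T}
\newcommand{\bbox}{\blacksquare}
\newcommand{\bdia}{\blacklozenge}
\newcommand{\sem}[1]{[\![#1]\!]}

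\title{Tableau Consequence as Entailment:\\ Short Proofs of Positive-Context Lifting\\ and of Walukiewicz's Completeness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that tableau consequence between clean guarded formulas of the modal $\mu$-calculus, written with the cover modality, is entailment over \emph{bundle models}, whose transitions lead to sets of worlds.
Tamura's positive-context lifting theorem then follows from monotonicity, and its hypotheses of box isolation and outermost binders can be dropped.
The same models give a short proof of Walukiewicz's theorem that Kozen's axiomatisation is complete.
We insert an auxiliary box after every modality, build one bundle model from ultrafilters, prove a truth lemma by structural induction, and erase the auxiliary modality from the resulting derivation.
This proof uses no tableau consequence, thin refutations or cyclic proofs.
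Beyond elementary modal logic, we quote only the game semantics of the $\mu$-calculus, positional determinacy and B\"uchi determinisation.
\end{abstract}

\noindent\textbf{Keywords:} modal $\mu$-calculus, Kozen's axiomatisation, completeness, tableau consequence, Lindenbaum algebra, parity games.

\section{Introduction}

\subsection{Background}

Kozen's system $\Koz$ for the modal $\mu$-calculus~\cite{Kozen83} adds to the modal logic $\mathsf K$ one axiom and one rule, which say that $\mu x.\alpha(x)$ is a least prefixpoint:
\[
\alpha(\mu x.\alpha(x))\to\mu x.\alpha(x)\quad(\mathrm{Prefix}),
\qquad
\frac{\alpha(\beta)\to\beta}{\mu x.\alpha(x)\to\beta}\quad(\mathrm{Ind}).
\]
Kozen showed that $\Koz$ refutes every unsatisfiable aconjunctive formula. Walukiewicz~\cite{Walukiewicz00} extended this to all formulas, by a difficult argument built around a simulation between tableaux, called \emph{tableau consequence} and written $\Tab_B\Rightarrow\Tab_C$.

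Tamura~\cite{Tamura26} recently isolated the hardest step as a \emph{positive-context lifting theorem}: under certain syntactic hypotheses, $\Tab_B\Rightarrow\Tab_C$ implies $\Tab_{A(B)}\Rightarrow\Tab_{A(C)}$. Completeness is its main application. We give simpler proofs of both theorems.

\subsection{The reduction}

To apply $(\mathrm{Ind})$ one needs an invariant. Walukiewicz takes a disjunctive formula $\delta$ equivalent to $\mu x.\alpha(x)$, and must then derive $\alpha(\delta)\to\delta$. Disjunctive formulas are tractable because, after duplicating successors, they can be verified by passing at most one obligation to each successor. The trouble is $\neg\delta$, which may have to pass several obligations to the same successor.

We remove this asymmetry by changing the language. Add a second pair of modalities $\bbox,\bdia$, and replace $\Diamond$ and $\Box$ by $\Diamond\bbox$ and $\Box\bbox$. Semantically, a transition now leads to a set of worlds, a \emph{bundle}, over which $\bbox$ quantifies. The usual construction of the disjunctive form still works. In its negation, every modal step ends with $\bdia$, and distinct $\bdia$-obligations can always be sent to distinct worlds. So the normal form and its negation are now both tractable. Nothing is lost deductively, since erasing $\bbox$ and $\bdia$ turns derivations into derivations.

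The argument consists of six claims. In (b), (c), (d) and~(f), formulas are clean, guarded and written with the cover modality.
\begin{enumerate}[(a)]
\item $\Koz$ refutes every unsatisfiable formula. \hfill(Theorem~\ref{thm:completeness})
\item Capture-free substitution into a positive context preserves tableau consequence, provided the resulting formulas are again clean and guarded. \hfill(Theorem~\ref{thm:lifting})
\item The tableau game is adequate for bundle models. \hfill(Theorem~\ref{thm:adequacy})
\item On classical bundle models, every formula is equivalent to a disjunctive parity automaton, here called a cover automaton. \hfill(Theorem~\ref{thm:automaton})
\item For finitely many cover automata, there is a bundle model labelled by maximal consistent sets whose labels correctly predict both acceptance and rejection. \hfill(Theorem~\ref{thm:model})
\item Tableau consequence is entailment over bundle models. \hfill(Theorem~\ref{thm:characterisation})
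\end{enumerate}
Claim~(c) yields (d) and~(f). Claim~(b) is immediate from~(f), and (a) follows from (d) and~(e) by induction on subformulas.

\subsection{Related work}

Enqvist, Seifan and Venema~\cite{ESV18} recast Walukiewicz's proof using modal automata and a consequence game. Tamura~\cite{Tamura26} works with canonical tableaux, and proves lifting by running many copies of a consequence relation and merging them by age. Afshari, Leigh and Men\'endez Turata~\cite{ALM25} are closest to us in spirit. They replace tableau consequence by ill-founded proofs in a constructive modal logic, prove cut admissibility, and reach $\Koz$ through cyclic proofs. They also suggest that tableau consequence is a form of constructive implication; Claim~(f) is a semantic statement in that direction.

Several of our ingredients are borrowed. The use of a disjunctive equivalent as the invariant is Walukiewicz's idea. Claim~(c) adapts the tableau game of Niwi\'nski and Walukiewicz~\cite{NW96}, with a proof through evaluation games as in~\cite{Tamura26}. Claim~(d) adapts the construction of Janin and Walukiewicz~\cite{JW95}. The proof of~(e) is a finite-injury argument descended from the age-ordered bookkeeping of Kozen and Walukiewicz~\cite{Kozen83,Walukiewicz00}. In place of their recorded contexts it computes fixpoints in finite Boolean algebras, as Kozen and Parikh did for $\mathsf{PDL}$~\cite{KP81}. Santocanale~\cite{Santocanale08} used approximants in the Lindenbaum algebra to treat the alternation-free fragment.

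The bundle clauses for $\Diamond$ and $\Box$ are those of Peleg's concurrent dynamic logic~\cite{Peleg87}. Similar structures occur as disjunctive modal transition systems~\cite{LX90}, and Dams and Namjoshi~\cite{DN05} treat automata as models. We have not found Claim~(f), or the insertion and erasure of an auxiliary modality, in earlier work on completeness.

\subsection{Contributions}

\paragraph{A semantic proof of positive-context lifting.}
Claim~(f) concerns exactly the consequence relations of~\cite{Tamura26}, and its proof involves no contexts or substitutions. Lifting then needs no copies of a relation and no merging. Corollary~\ref{cor:tamura} recovers the whole of~\cite[Theorem~6.1]{Tamura26} from fewer hypotheses.

\paragraph{Completeness by a truth lemma.}
The proofs cited above establish $\alpha(\delta)\to\delta$ in an intermediate game or calculus and then translate the result into $\Koz$. Ours has no intermediate system (Table~\ref{tab:comparison}). Apart from the normal form, which all these proofs need, its only substantial step is Construction~\ref{con:model}. The least-fixpoint case takes a few lines.

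\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{2.6cm}p{4.2cm}p{3.8cm}p{3.6cm}@{}}
\toprule
\textbf{Aspect} & \textbf{Proofs in \cite{Walukiewicz00,ESV18,Tamura26}} & \textbf{Proof in \cite{ALM25}} & \textbf{This paper}\\
\midrule
Invariant $\delta$ & Disjunctive formula or automaton & Disjunctive formula & Value of a cover automaton\\
Comparing $\alpha(\delta)$ with $\delta$ & Consequence game or relation; merging of histories & Constructive ill-founded proofs; cut admissibility & Inclusion of two sets in one model\\
Reaching $\Koz$ & Thin refutations, or their game version & Cyclic proofs & Ultrafilter labels; erasure\\
\bottomrule
\end{tabular}
\caption{The least-fixpoint step in proofs of completeness.}
\label{tab:comparison}
\end{table}

\paragraph{Reading guide and sources.}
We take definitions from~\cite{Tamura26} but use none of its results, and we assume no partial completeness theorem. The quoted results are Theorems~\ref{thm:determinacy}--\ref{thm:evaluation}. Section~\ref{sec:tableaux} treats tableaux and Section~\ref{sec:automata} automata. Section~\ref{sec:main} derives the two main theorems from Claims~(e) and~(f), which are proved in Section~\ref{sec:proofs}. For completeness alone, omit Sections~\ref{sec:consequence}, \ref{sec:lifting} and~\ref{sec:proof-characterisation}. For lifting alone, omit Sections~\ref{sec:koz}, \ref{sec:automata}, \ref{sec:completeness}, \ref{sec:construction} and~\ref{sec:stabilisation}.

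\section{Preliminaries}

\subsection{Syntax}

Formulas over a countably infinite set $\Prop$ of variables are given by
\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu x.\varphi\mid\nu x.\varphi .
\]
In $\eta x.\varphi$, where $\eta\in\{\mu,\nu\}$, the variable $x$ must be \emph{positive} in $\varphi$, meaning that $\neg x$ does not occur there. The \emph{literals} are $\top,\bot,p,\neg p$. We write $\neg\varphi$ for the De Morgan dual of $\varphi$. \emph{Satisfiable} and \emph{valid} refer to Kripke models.

Finite disjunctions are bracketed in a fixed way, with $\bigvee\emptyset=\bot$ and $\bigvee\{\psi\}=\psi$. For finite $\Psi$, the \emph{cover modality} is
\[
\nabla\Psi:=\bigwedge_{\psi\in\Psi}\Diamond\psi\;\land\;\Box\bigvee\Psi .
\]
A formula is in \emph{$\nabla$-form} if $\nabla$ is its only modality. We then count $\nabla$ as one connective, whose arguments are the members of $\Psi$.

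A formula is \emph{clean} if no variable is both free and bound in it, and each bound variable $x$ is bound by a single subformula $\eta x.\varphi_x$, which may occur several times. Then $x$ is \emph{outer} to $y$ if the subformula binding $y$ lies in $\varphi_x$. A formula is \emph{guarded} if, in each subformula $\eta x.\alpha$, all free occurrences of $x$ in $\alpha$ lie under a modality of $\alpha$. We call a formula \emph{proper} if it is clean, guarded and in $\nabla$-form. Subformulas inherit this property.

For a proper formula $\chi$, the set $\Cl(\chi)$ consists of the subformulas of $\chi$ and, for each subformula $\nabla\Psi$, those of $\bigvee\Psi$. A \emph{step} in $\Cl(\chi)$ leads
\begin{itemize}
\item from a conjunction or disjunction to one of its two components;
\item from $\nabla\Psi$ to a member of $\Psi$ or to $\bigvee\Psi$;
\item from $\eta x.\varphi_x$ to $\varphi_x$; or
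\item from a bound variable $x$ to $\varphi_x$, in which case it \emph{regenerates} $x$.
\end{itemize}
Recall from game semantics~\cite{Venema24} that in an infinite sequence of steps, one of the variables regenerated infinitely often is outer to all the others. The sequence has \emph{type} $\mu$ or $\nu$ according to the binder of this variable.

\subsection{Bundle semantics}

\begin{definition}[Bundle models]
A \emph{bundle model} $\mathbb S=(S,N,\lambda)$ consists of a set $S$ of worlds, a partial map $N$ from $S$ to $\mathcal P(\mathcal P(S))$, and a map $\lambda$ from literals to subsets of $S$ with $\lambda(\bot)=\emptyset=\lambda(p)\cap\lambda(\neg p)$ for all $p$. A world $s$ is \emph{live} if $N(s)$ is defined, and the members of $N(s)$ are then its \emph{bundles}. The model is \emph{classical} if all worlds are live, all bundles are non-empty, and $\lambda(\top)=S=\lambda(p)\cup\lambda(\neg p)$ for all $p$.

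A formula $\varphi$ in $\nabla$-form denotes a set $\sem\varphi\subseteq S$. Literals are interpreted by $\lambda$, and $\land,\lor,\mu,\nu$ as usual. A world $s$ belongs to $\sem{\nabla\Psi}$ iff it is live and
\[
\forall\psi\in\Psi\ \exists U\in N(s):\ U\subseteq\sem\psi,
\qquad
\forall U\in N(s):\ U\subseteq\sem{\textstyle\bigvee\Psi}.
\]
\end{definition}

All connectives are monotone, so the fixpoints exist. Only classical models are needed for completeness. The others reflect the syntactic nature of tableau consequence, which treats even $\top$ as an ordinary literal.

\begin{lemma}[Flattening]\label{lem:flatten}
A formula in $\nabla$-form that holds at a world of a classical bundle model is satisfiable.
\end{lemma}

\begin{proof}
Take the members of $\bigcup N(s)$ as the successors of $s$. Since bundles are non-empty, the bundle clause for $\nabla$ implies the Kripke clause. By induction and monotonicity, under every valuation the bundle denotation of a formula is contained in its Kripke denotation.
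\end{proof}

\subsection{Kozen's axiomatisation and an auxiliary modality}\label{sec:koz}

We use $\Koz$ in Hilbert form, with capture-free substitution. Its formulas modulo provable equivalence form a modal algebra, the \emph{Lindenbaum algebra}. A formula $\alpha(x)$ with $x$ positive induces a monotone map on this algebra. The classes of $\mu x.\alpha$ and $\nu x.\alpha$ are its least prefixpoint and greatest postfixpoint, and hence are fixpoints.

\begin{lemma}[Kozen~\cite{Kozen83}]\label{lem:proper}
Every formula is provably equivalent to a proper one.
\end{lemma}

\begin{proof}
We make binders guarded from the inside out. Consider $\eta x.\alpha$ with $\alpha$ guarded. Unfolding an outermost binder of $\alpha$ that lies under no modality preserves guardedness and reduces the number of binders under no modality. So assume that there are none. Replace the free occurrences of $x$ under no modality by $\bot$ to get $\beta$, and by $\top$ to get $\gamma$. Propositionally, $\beta\to\gamma$ and $\alpha\leftrightarrow\beta\lor(x\land\gamma)$. Thus $\alpha$ has the same prefixpoints as $\beta$ and the same postfixpoints as $\gamma$, and we may replace $\mu x.\alpha$ by $\mu x.\beta$ and $\nu x.\alpha$ by $\nu x.\gamma$. Finally, rewrite $\Diamond\psi$ as $\nabla\{\psi,\top\}$ and $\Box\psi$ as $\nabla\emptyset\lor\nabla\{\psi\}$, and rename the bound variables.
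\end{proof}

Extend the language by a second dual pair $\bbox,\bdia$. The system $\Koz^\bullet$ has the schemes and rules of $\Koz$ for the extended language, the $\mathsf K$-axiom and necessitation for $\bbox$, and the axiom $\bdia\top$. For a formula $\varphi$ of the original language, let $\varphi^\bullet$ result from writing out each $\nabla$ and inserting $\bbox$ after every $\Diamond$ and $\Box$.

\begin{lemma}[Erasure]\label{lem:erasure}
If $\Koz^\bullet\vdash\neg\varphi^\bullet$, then $\Koz\vdash\neg\varphi$.
\end{lemma}

\begin{proof}
Delete $\bbox$ and $\bdia$ throughout the derivation. This commutes with negation and substitution, so instances of the old schemes and rules remain instances. The new axioms become tautologies, and necessitation for $\bbox$ becomes a repetition.
\end{proof}

From now on, $\Alg$ is the Lindenbaum algebra of $\Koz^\bullet$. On finite powers of $\Alg$, order and operations are componentwise. A map between such powers is \emph{definable} if each component is given by a formula positive in the variables that stand for the arguments. Definable maps are monotone and closed under composition.

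\begin{lemma}[Beki\v c's principle; see~\cite{Santocanale08}]\label{lem:bekic}
Let $g:\Alg^Q\times\Alg^n\to\Alg^Q$ be definable, with $Q$ finite. For every $Y$, the map $g(\cdot,Y)$ has a least prefixpoint $\mu X.g(X,Y)$ and a greatest postfixpoint $\nu X.g(X,Y)$. Both are fixpoints and are definable as maps of $Y$.
\end{lemma}

\begin{proof}
The case $|Q|=1$ was noted above. Otherwise suppress $Y$ and split $g$ into two blocks $g_1,g_2$. By induction we can form $e(X_1):=\mu X_2.g_2(X_1,X_2)$ and $a:=\mu X_1.g_1(X_1,e(X_1))$. Then $(a,e(a))$ is a fixpoint of $g$. If $(b_1,b_2)$ is a prefixpoint, then $e(b_1)\le b_2$, so $g_1(b_1,e(b_1))\le b_1$. Hence $a\le b_1$ and $e(a)\le b_2$. The case of $\nu$ is dual.
\end{proof}

For ultrafilters $u,v$ of $\Alg$, write $uRv$ if $\{a\mid\Box a\in u\}\subseteq v$. As in any modal algebra~\cite{BRV01}, $\Diamond a\in u$ iff some $R$-successor of $u$ contains $a$, and $\Box a\in u$ iff all do. The same holds for $\bdia,\bbox$ and the corresponding relation $R^\bullet$. By the axiom $\bdia\top$, every ultrafilter has an $R^\bullet$-successor.

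\subsection{Conventions for automata and games}

A player who cannot move loses. A parity condition uses finitely many positive integers as \emph{priorities}. Even priorities \emph{favour} the player $\exists$ (she), and odd ones favour $\forall$ (he). An infinite play is won by the player favoured by the least priority that occurs infinitely often. Likewise, a run of a parity word automaton is accepting if this priority is even.

\begin{theorem}[Positional determinacy~\cite{EJ91,GTW02}]\label{thm:determinacy}
In a parity game on an arena of any size, every position is winning for one of the players. Each player has a single positional strategy that wins from all of that player's winning positions.
\end{theorem}

\begin{theorem}[Determinisation~\cite{Safra88,GTW02}]\label{thm:determinisation}
Every Boolean combination of languages recognised by nondeterministic B\"uchi word automata is recognised by a deterministic parity automaton.
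\end{theorem}

\subsection{Evaluation games}

The \emph{evaluation game} of a proper formula $\chi$ on a bundle model has positions $(\psi,s)$ with $\psi\in\Cl(\chi)$. Player $\exists$ chooses at disjunctions and $\forall$ at conjunctions. From $\eta x.\varphi_x$, and from a bound variable $x$, play moves to $\varphi_x$. At any other literal it stops, and $\exists$ wins iff the literal holds at $s$. At $(\nabla\Psi,s)$ she loses if $s$ is not live. Otherwise $\forall$ has two options:
\begin{itemize}
\item he picks $\psi\in\Psi$, she picks $U\in N(s)$, he picks $s'\in U$, and play moves to $(\psi,s')$;
\item he picks $U\in N(s)$ and $s'\in U$, and play moves to $(\bigvee\Psi,s')$.
\end{itemize}
She wins the infinite plays of type $\nu$.

\begin{theorem}[Game semantics~\cite{EJ91,Venema24}]\label{thm:evaluation}
The evaluation game is a parity game, and $\exists$ wins it from $(\chi,s)$ iff $s\in\sem\chi$.
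\end{theorem}

The cited theorem is about Kripke models, and ours is an instance of it. Form a Kripke model on the disjoint union of $S$ and $\mathcal P(S)$, with edges from worlds to their bundles and from sets to their members. Represent liveness, and each literal other than a bound variable, by a new variable. Read $\nabla\Psi$ as $\mathit{live}\land\bigwedge_{\psi\in\Psi}\Diamond\Box\psi\land\Box\Box\bigvee\Psi$. At worlds of $S$, this gives the denotations and the game described above.

\section{Canonical tableaux, games and consequence}\label{sec:tableaux}

Definitions~\ref{def:tableau} and~\ref{def:consequence} are those of~\cite{Tamura26}. Our terms \emph{live}, \emph{good} and \emph{bad} correspond to \emph{$\nabla$-non-free}, \emph{odd} and \emph{even} there.

\subsection{Tableaux and traces}\label{sec:traces}

Fix a proper formula $\chi$. The \emph{modal} members of $\Cl(\chi)$ are its $\nabla$-formulas and its literals other than bound variables. A \emph{choice function} $c$ selects one component of each disjunction in $\Cl(\chi)$. A \emph{$c$-path} is a sequence of steps that follows $c$ at disjunctions and takes no step from a modal formula. Every $c$-path is finite. Otherwise the outermost variable regenerated infinitely often would be reached from its own body without crossing a $\nabla$, against guardedness.

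For $\Gamma\subseteq\Cl(\chi)$, let $M_c(\Gamma)$ be the set of modal formulas reachable from $\Gamma$ by $c$-paths. Let $R_c(\Gamma)$ be the set of triples $(\gamma,\gamma',V)$ such that some $c$-path from $\gamma\in\Gamma$ to a modal formula $\gamma'$ regenerates exactly the variables in $V$.

\begin{definition}[Canonical tableau]\label{def:tableau}
The tree $\Tab_\chi$ has alternating \emph{choice} and \emph{modal} nodes. Nodes are labelled by sets of formulas and edges by sets of triples. The root is a choice node labelled $\{\chi\}$.
\begin{itemize}
\item A choice node labelled $\Gamma$ has, for each $c$, a child labelled $M_c(\Gamma)$, with edge label $R_c(\Gamma)$.
\item For a modal node $m$, let $\Lit(m)$ be the set of its literals and $\nabla\Psi_1,\dots,\nabla\Psi_n$ its other formulas. It is \emph{live} if $n\ge1$, and \emph{consistent} if $\Lit(m)$ contains neither $\bot$ nor a pair $p,\neg p$. An inconsistent node is a leaf. A consistent node has, for each $k$ and $\psi\in\Psi_k$, a \emph{$(k,\psi)$-child} labelled $\{\psi\}\cup\{\bigvee\Psi_j\mid j\ne k\}$. The edge carries $(\nabla\Psi_k,\psi,\emptyset)$ and the triples $(\nabla\Psi_j,\bigvee\Psi_j,\emptyset)$ for $j\neq k$.
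\end{itemize}
Siblings with the same node label and edge label are identified. We write $\ch(t)$ and $\ch^2(t)$ for the sets of children and grandchildren of a node $t$.

A \emph{trace} on an infinite branch is a sequence of triples $(\gamma_i,\gamma_{i+1},V_i)$, one from each successive edge. It abbreviates an infinite sequence of steps, whose type is determined by the sets $V_i$. The branch is \emph{good} if all its traces have type $\nu$, and \emph{bad} otherwise.
\end{definition}

We read a branch as a word over a finite alphabet, with one letter for each modal node. The letter lists the node and edge labels since the previous modal node, or since the root. A B\"uchi automaton recognises the bad branches among all branches. It guesses a trace, a $\mu$-variable $x$, and a point after which the trace regenerates no variable outer to $x$, and checks that the trace regenerates $x$ infinitely often.

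\subsection{Tableau games}

A world $s$ \emph{fits} a modal node $m$ if all literals of $m$ hold at $s$, and $s$ is live whenever $m$ is. A \emph{menu} is a set $\ch(t)$ with $t$ a choice node, or a set $\ch^2(m)$ with $m$ a modal node.

\begin{definition}[Tableau game]
The \emph{tableau game} of $\chi$ at a world $s_0$ of a bundle model starts at $(\ch(\mathrm{root}),s_0)$. At a position $(P,s)$, where $P$ is a menu, $\exists$ picks a node $m\in P$ that $s$ fits. If $m$ is not live, she wins. Otherwise $\forall$ has two options:
\begin{description}
\item[Diamond move.] He picks $t\in\ch(m)$, she picks $U\in N(s)$, and he picks $s'\in U$. The next position is $(\ch(t),s')$.
\item[Box move.] He picks $U\in N(s)$ and $s'\in U$. The next position is $(\ch^2(m),s')$.
\end{description}
She wins an infinite play iff the branch through the chosen modal nodes is good.
\end{definition}

\begin{theorem}[Adequacy; Claim (c)]\label{thm:adequacy}
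For a proper formula $\chi$ and a world $s_0$ of a bundle model, $s_0\in\sem\chi$ iff $\exists$ wins the tableau game of $\chi$ at $s_0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:evaluation}, it suffices to transfer winning strategies between the evaluation game and the tableau game.

($\Rightarrow$) Say that $\psi$ is \emph{won at $s$} if $\exists$ wins the evaluation game from $(\psi,s)$. Let $f$ be a positional strategy winning from all these positions, and let $c_s$ be a choice function that agrees with $f$ on the disjunctions won at $s$.

At each position $(P,s)$ of the tableau game, $\exists$ keeps in mind a choice node $t$ with $\ch(t)\subseteq P$, all of whose formulas are won at $s$. At first this is the root. She picks the child $m$ of $t$ given by $c_s$. All its formulas are won at $s$, so $s$ fits $m$. Suppose that $m$ is live, with $\nabla$-formulas $\nabla\Psi_1,\dots,\nabla\Psi_n$. Each $\bigvee\Psi_j$ is then won throughout every bundle of $s$.
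\begin{itemize}
\item If $\forall$ picks the $(k,\psi)$-child, she answers with the bundle that $f$ provides for $\psi$ at $(\nabla\Psi_k,s)$. This child is her next $t$.
\item If he makes a box move to $s'$, then $f$ leads from $(\bigvee\Psi_1,s')$ through disjunctions to some $(\psi,s')$ with $\psi\in\Psi_1$. The $(1,\psi)$-child is her next $t$.
\end{itemize}
Both cases preserve the invariant. Each triple on the resulting branch is realised, between the corresponding worlds, by a piece of evaluation play that follows $f$ and has the same regenerations. Hence every trace has the type of a play won by $\exists$, and the branch is good.

($\Leftarrow$) Player $\exists$ plays the evaluation game alongside a tableau play that follows her winning strategy and visits the same worlds. Whenever that strategy picks a node $m$, with parent $t$, she ensures that the current formula belongs to the label of $t$. This holds initially.

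She resolves disjunctions by a choice function giving the edge $(t,m)$, so the play reaches a formula of $m$. If this is a literal, she wins, because the current world fits $m$. Otherwise it is some $\nabla\Psi_k$, and the world is live.
\begin{itemize}
\item If $\forall$ picks $\psi\in\Psi_k$, she lets him pick the $(k,\psi)$-child in the tableau play. She copies her bundle from there, and copies his world back.
\item If he moves to $(\bigvee\Psi_k,s')$, she copies this as a box move. Her strategy next picks a node whose parent is a $(j,\psi)$-child of $m$. If $j\ne k$, that parent contains $\bigvee\Psi_k$. If $j=k$, she first moves from $\bigvee\Psi_k$ to $\psi$.
\end{itemize}
An infinite evaluation play thus follows a trace of a good branch, and has type $\nu$.
\end{proof}

\subsection{Consequence relations}\label{sec:consequence}

Let $B,C$ be proper formulas. Nodes of $\Tab_B$ carry a tilde and are called \emph{left} nodes; those of $\Tab_C$ are \emph{right} nodes. A modal node $\tilde m$ \emph{supports} $m$ if $\Lit(m)\subseteq\Lit(\tilde m)$, and $\tilde m$ is live whenever $m$ is. A node supported by a consistent node is consistent.

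\begin{definition}[Tableau consequence]\label{def:consequence}
Let $Z$ relate left nodes to right nodes of the same kind. A \emph{$Z$-path} is a sequence of modal pairs of $Z$ that starts with children of the roots and passes to grandchildren on both sides at each step. We call $Z$ a \emph{consequence relation} if it relates the roots and satisfies the following conditions.
\begin{description}
\item[(R-ch)] For a choice pair $(\tilde t,t)\in Z$, each child of $\tilde t$ is related to some child of $t$.
\item[(R-loc)] For a modal pair $(\tilde m,m)\in Z$ with $\tilde m$ consistent, $\tilde m$ supports $m$.
\item[(R-back)] If moreover $m$ is live, then for each $t\in\ch(m)$ some $\tilde t\in\ch(\tilde m)$ is related to $t$.
\item[(R-forth$^2$)] In the same situation, each consistent node in $\ch^2(\tilde m)$ is related to some node in $\ch^2(m)$.
\item[(R-par)] If the left branch of an infinite $Z$-path is good, so is its right branch.
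\end{description}
We write $\Tab_B\Rightarrow\Tab_C$ if such a relation exists. It is \emph{rooted} if each of its modal pairs lies on a finite $Z$-path.
\end{definition}

\begin{example}
Over Kripke models, $B=\nabla\{p\lor q\}$ entails $C=\nabla\{p\}\lor\nabla\{q\}\lor\nabla\{p,q\}$. Yet $\Tab_B\Rightarrow\Tab_C$ fails: (R-back) would relate the node $\{p\lor q\}$ to $\{p\}$ or to $\{q\}$ before its disjunction is resolved. Correspondingly, $B$ holds and $C$ fails at a world whose only bundle consists of a $(p\land\neg q)$-world and a $(q\land\neg p)$-world. A bundle represents a successor about which some choices are still open.
\end{example}

\section{Automaton normal form}\label{sec:automata}

\subsection{Cover automata}

The transitions below have the shape of the expanded cover modality of~\cite{ALM25}.

\begin{definition}[Cover automata]
A \emph{cover automaton} $(Q,\Delta,\Omega)$ has a finite set $Q$ of states, a priority map $\Omega:Q\to\{1,\dots,d\}$, and a finite set $\Delta(q)$ of \emph{transitions} for each state $q$. A transition is a triple $(\Lambda,D,E)$, where $\Lambda$ is a finite set of literals and $D\subseteq E\subseteq Q$.

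On a classical bundle model, a round of the \emph{acceptance game} from $(q,s)$ runs as follows.
\begin{enumerate}
\item $\exists$ picks $(\Lambda,D,E)\in\Delta(q)$ such that all literals of $\Lambda$ hold at $s$.
\item $\forall$ either picks $r\in D$, and $\exists$ answers with $U\in N(s)$; or he picks $U\in N(s)$, and she answers with $r\in E$.
\item $\forall$ picks $s'\in U$. The next position is $(r,s')$.
\end{enumerate}
Infinite plays are decided by the priorities of the states. The state $q$ \emph{accepts} $s$ if $\exists$ wins from $(q,s)$.
\end{definition}

\begin{theorem}[Normal form; Claim (d)]\label{thm:automaton}
For every proper formula $\chi$ there is a cover automaton with a state $q_\chi$ that, in every classical bundle model, accepts exactly the worlds in $\sem\chi$. All variables in its transitions are free in $\chi$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:traces} and Theorem~\ref{thm:determinisation}, some deterministic parity automaton accepts an infinite branch of $\Tab_\chi$ iff it is good. Let $e(m)$ be its state after reading the path to the modal node $m$. The \emph{profile} of $m$ is its label together with $e(m)$. There are finitely many profiles, and the profile of $m$ determines the subtree at $m$, with all its profiles, up to isomorphism.

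To a menu $P$ assign the state $[P]:=(k,T)$, of priority $k$. Here $T$ is the set of profiles of members of $P$, and $k$ is the priority of $e(m)$ for their common grandparent $m$. If $P$ is the initial menu or is empty, put $k:=1$. Add a state $q_\top$ of priority $2$ whose only transition is $(\emptyset,\emptyset,\{q_\top\})$; it accepts every world. Each $m\in P$ contributes one transition to $[P]$. This is $(\Lit(m),\emptyset,\{q_\top\})$ if $m$ is not live, and otherwise
\[
\bigl(\Lit(m),\ D,\ D\cup\{[\ch^2(m)]\}\bigr),\qquad\text{where } D:=\{[\ch(t)]\mid t\in\ch(m)\}.
\]
It depends only on the profile of $m$, so the automaton is well defined. Put $q_\chi:=[\ch(\mathrm{root})]$.

The acceptance game is the tableau game with nodes replaced by profiles, except for one extra option. In a box move, once the bundle is named, $\exists$ may shrink the next menu from $\ch^2(m)$ to a subset $\ch(t)$. This does not change the winner: she may decline the option, and without it she can restrict her next choice in the same way. The priorities along an infinite play that avoids $q_\top$ are, after the first, those of the deterministic automaton on the corresponding branch. Theorem~\ref{thm:adequacy} now gives the result.
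\end{proof}

\subsection{The value of a state}\label{sec:values}

Fix a cover automaton and an \emph{assignment} $\rho:\Prop\to\Alg$, extended to literals in the obvious way. Put $\rho(\Lambda):=\bigwedge_{l\in\Lambda}\rho(l)$. Two definable maps on $\Alg^Q$ describe one round of the game from the two players' points of view:
\begin{align*}
F^\exists(X)(q)&:=\bigvee_{(\Lambda,D,E)\in\Delta(q)}\Bigl(\rho(\Lambda)\land\bigwedge_{r\in D}\Diamond\bbox X(r)\land\Box\bigvee_{r\in E}\bbox X(r)\Bigr),\\
F^\forall(X)(q)&:=\bigwedge_{(\Lambda,D,E)\in\Delta(q)}\Bigl(\neg\rho(\Lambda)\lor\bigvee_{r\in D}\Box\bdia X(r)\lor\Diamond\bigwedge_{r\in E}\bdia X(r)\Bigr).
\end{align*}
Using Lemma~\ref{lem:bekic}, we form the usual nested fixpoints for a parity condition~\cite{EJ91}. For a player $\sigma$ and $X_1,\dots,X_d\in\Alg^Q$, put
\begin{align*}
G^\sigma_d(X_1,\dots,X_d)&:=F^\sigma(X),\qquad\text{where }X(r):=X_{\Omega(r)}(r),\\
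G^\sigma_{k-1}(X_1,\dots,X_{k-1})&:=
\begin{cases}
\nu X_k.\,G^\sigma_k(X_1,\dots,X_k)&\text{if $k$ favours $\sigma$,}\\
\mu X_k.\,G^\sigma_k(X_1,\dots,X_k)&\text{otherwise,}
\end{cases}
\end{align*}
for $k=d,\dots,1$. The \emph{value} of a state $q$ is $\val_\rho(q):=G_0^\exists(q)\in\Alg$. It depends on $\rho$ only through the variables in the transitions. We have $F^\forall(X)=\neg F^\exists(\neg X)$, and negation exchanges least and greatest fixpoints. Hence
\begin{equation}\label{eq:dual}
G_0^\forall(q)=\neg\val_\rho(q).
\end{equation}

\section{Positive-context lifting and completeness}\label{sec:main}

Each main theorem rests on one structural result, which we state here and prove in Section~\ref{sec:proofs}. Those proofs use only the preceding sections.

\subsection{Entailment and positive-context lifting}\label{sec:lifting}

\begin{theorem}[Characterisation; Claim (f)]\label{thm:characterisation}
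For proper formulas $B$ and $C$, the following are equivalent:
\begin{enumerate}
\item $\Tab_B\Rightarrow\Tab_C$;
\item $\sem B\subseteq\sem C$ in every bundle model;
\item there is a rooted consequence relation from $\Tab_B$ to $\Tab_C$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Positive-context lifting; Claim (b)]\label{thm:lifting}
Let $A(X)$ be in $\nabla$-form, with the variable $X$ positive. Suppose that $B$, $C$, $A(B)$ and $A(C)$ are proper, and that the two substitutions capture no variable. If $\Tab_B\Rightarrow\Tab_C$, then there is a rooted consequence relation from $\Tab_{A(B)}$ to $\Tab_{A(C)}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:characterisation}, $\sem B\subseteq\sem C$ in every bundle model. The denotation of $A$ is monotone in that of $X$, so $\sem{A(B)}\subseteq\sem{A(C)}$. Apply Theorem~\ref{thm:characterisation} again.
\end{proof}

The statement in~\cite[Theorem~6.1]{Tamura26} also has a syntactic part. A clean formula in $\nabla$-form is \emph{box-isolated} if, for each subformula $\nabla\Psi$, every member of $\Psi$ is a fixpoint formula and occurs only as an argument of $\nabla\Psi$. The next corollary contains that theorem, which assumes box isolation throughout and also requires $B$ and $C$ to begin with a binder and not to contain $X$.

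\begin{corollary}\label{cor:tamura}
Let $A(X)$, $B$, $C$ be proper, with $X$ positive in $A$, and suppose that no bound variable of one of them occurs in another. Then $A(B)$ and $A(C)$ are proper, and they are box-isolated if $A$, $B$, $C$ are. If $\Tab_B\Rightarrow\Tab_C$, there is a rooted consequence relation from $\Tab_{A(B)}$ to $\Tab_{A(C)}$.
\end{corollary}

\begin{proof}
Let $D\in\{B,C\}$. Substituting $D$ captures nothing. If $z$ is bound in $D$, all its occurrences and binders in $A(D)$ lie in copies of $D$. If $z$ is bound in $A$, they all come from $A$. So $A(D)$ inherits cleanness and guardedness.

Each $\nabla$-subformula of $A(D)$ likewise comes from $D$ or from $A$. In the box-isolated case its arguments are therefore fixpoint formulas. Every occurrence of such an argument comes from an occurrence of the same binder in $D$ or $A$, and so is an argument of the same $\nabla$-formula. The last claim is Theorem~\ref{thm:lifting}.
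\end{proof}

\subsection{Model existence and completeness}\label{sec:completeness}

\begin{theorem}[Model existence; Claim (e)]\label{thm:model}
Let $\rho$ be an assignment, let $\Sigma\subseteq\Alg$ be finite, and let finitely many cover automata be given. There are a classical bundle model and an ultrafilter $\ell(s)$ of $\Alg$ for each of its worlds $s$ such that, with $|a|:=\{s\mid a\in\ell(s)\}$:
\begin{enumerate}[\upshape(M1)]
\item $\lambda(l)=|\rho(l)|$ for every literal $l$;
\item if $a,b\in\Sigma$ and $|a|\subseteq|b|$, then $a\le b$;
\item for $a\in\Sigma$, every world in $|\Diamond\bbox a|$ has a bundle contained in $|a|$, and all bundles of a world in $|\Box\bbox a|$ are contained in $|a|$;
\item each state $q$ of the given automata accepts exactly the worlds in $|\val_\rho(q)|$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Completeness; Claim (a), Walukiewicz~\cite{Walukiewicz00}]\label{thm:completeness}
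For every unsatisfiable formula $\varphi$ of the modal $\mu$-calculus, $\Koz\vdash\neg\varphi$. Hence every valid formula is derivable in $\Koz$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proper} and soundness, assume that $\varphi$ is proper. For an assignment $\rho$, let $\psi^\rho\in\Alg$ be the result of substituting $\rho$ for the free variables of $\psi^\bullet$. Thus $(\mu x.\alpha)^\rho$ and $(\nu x.\alpha)^\rho$ are the least prefixpoint and greatest postfixpoint of $a\mapsto\alpha^{\rho[x\mapsto a]}$.

For each subformula $\mu x.\varphi_x$ of $\varphi$, take the automaton of Theorem~\ref{thm:automaton}, and call its distinguished state $q_x$. We define one assignment $\rho$. If $p$ is not bound in $\varphi$, then $\rho(p)$ is the class of $p$. For bound variables, outer ones first, put
\[
\rho(x):=
\begin{cases}
(\nu x.\varphi_x)^\rho&\text{if $x$ is bound by $\nu$,}\\
\val_\rho(q_x)&\text{if $x$ is bound by $\mu$.}
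\end{cases}
\]
The right-hand side uses $\rho$ only at free variables of $\eta x.\varphi_x$, where it is already defined. Apply Theorem~\ref{thm:model} to $\rho$ and these automata, with $\Sigma$ consisting of $\bot$, the $\psi^\rho$ for $\psi\in\Cl(\varphi)$, and the $\rho(x)$ for bound $x$. We claim that, in the resulting model,
\begin{equation}\label{eq:truth}
|\psi^\rho|\subseteq\sem\psi\qquad\text{for every subformula $\psi$ of $\varphi$.}
\end{equation}
Here all free variables of $\psi$, including those bound in $\varphi$, are interpreted by $\lambda$.

We use induction on $\psi$. Literals are covered by (M1), and $\land,\lor$ by the fact that labels are ultrafilters. The case of $\nabla\Psi$ follows from (M3), because
\[
(\nabla\Psi)^\rho=\bigwedge_{\theta\in\Psi}\Diamond\bbox\theta^\rho\land\Box\bbox(\textstyle\bigvee\Psi)^\rho .
\]

\emph{Greatest fixpoints.} Here $\rho(x)=(\nu x.\varphi_x)^\rho=\varphi_x^\rho$, by the fixpoint equation. By (M1) and the induction hypothesis, $\lambda(x)=|\varphi_x^\rho|\subseteq\sem{\varphi_x}$. So the set $\lambda(x)=|(\nu x.\varphi_x)^\rho|$ is a postfixpoint in the model, and is contained in $\sem{\nu x.\varphi_x}$.

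\emph{Least fixpoints.} By (M1), (M4) and the choice of $q_x$, we have $\lambda(x)=|\rho(x)|=\sem{\mu x.\varphi_x}$. This set is a fixpoint in the model, so the induction hypothesis gives
\[
|\varphi_x^\rho|\subseteq\sem{\varphi_x}=|\rho(x)|.
\]
By (M2), $\varphi_x^\rho\le\rho(x)$ in $\Alg$, and by $(\mathrm{Ind})$, $(\mu x.\varphi_x)^\rho\le\rho(x)$. Hence $|(\mu x.\varphi_x)^\rho|\subseteq|\rho(x)|=\sem{\mu x.\varphi_x}$. This proves~\eqref{eq:truth}.

Since $\varphi$ is unsatisfiable, $\sem\varphi=\emptyset$ by Lemma~\ref{lem:flatten}. By~\eqref{eq:truth} and (M2), $\varphi^\rho=\bot$. But $\varphi^\rho$ is the class of $\varphi^\bullet$, so $\Koz^\bullet\vdash\neg\varphi^\bullet$. Lemma~\ref{lem:erasure} gives $\Koz\vdash\neg\varphi$.
\end{proof}

\section{Proofs of the characterisation and of model existence}\label{sec:proofs}

\subsection{Proof of the characterisation}\label{sec:proof-characterisation}

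\begin{proof}[Proof of Theorem~\ref{thm:characterisation}]
Clearly (3) implies (1). We use Theorem~\ref{thm:adequacy} throughout.

\smallskip\noindent\emph{(1) implies (2).}
Let $Z$ be a consequence relation, and let $\exists$ have a winning strategy in the tableau game of $B$ at some world. She plays the game of $C$ alongside it, through the same worlds. Her invariant is that each consistent node of the left menu is related to some node of the right menu. It holds initially by (R-ch).

At a world $s$, her strategy picks a left node $\tilde m$. It is consistent, since $s$ fits it. She picks a related node $m$ from the right menu, and $s$ fits $m$ by (R-loc). If $m$ is live, so is $\tilde m$. When $\forall$ picks $t\in\ch(m)$, she lets him pick on the left a node $\tilde t$ given by (R-back), and copies her bundle from there. Then (R-ch) restores the invariant. A box move is copied to the left, and (R-forth$^2$) restores the invariant. An infinite play yields a $Z$-path whose left branch is good, so she wins by (R-par).

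\smallskip\noindent\emph{(2) implies (3).}
Consider the following version of Walukiewicz's consequence game. Positions are pairs $(\tilde P,P)$ of menus, starting with the children of the two roots. Spoiler picks a consistent $\tilde m\in\tilde P$, and Duplicator picks $m\in P$ supported by $\tilde m$. If $m$ is not live, Duplicator wins. Otherwise Spoiler has two options:
\begin{itemize}
\item he picks $t\in\ch(m)$, Duplicator picks $\tilde t\in\ch(\tilde m)$, and play moves to $(\ch(\tilde t),\ch(t))$;
\item he moves to $(\ch^2(\tilde m),\ch^2(m))$.
\end{itemize}
Spoiler wins an infinite play iff its left branch is good and its right branch is bad. By Section~\ref{sec:traces} and Theorem~\ref{thm:determinisation}, the product with a deterministic automaton turns this into a parity game. So one of the players has a winning strategy.

\emph{Suppose that Duplicator has one.} Let $Z$ contain the pair of roots and all pairs $(\tilde m,m)$ and $(\tilde t,t)$ chosen in plays that follow her strategy. For each choice pair $(\tilde t,t)\in Z$, also relate every inconsistent child of $\tilde t$ to every child of $t$; note that $t$ has a child. Then $Z$ is rooted, and the first four clauses of Definition~\ref{def:consequence} hold because she is never stuck.

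For (R-par), take an infinite $Z$-path. Its left nodes are not leaves, so they are consistent, and each of its pairs is chosen in some play following the strategy. The earlier modal pairs of that play are the earlier pairs of the path, because tableaux are trees. The game is finitely branching, so K\"onig's lemma gives one infinite play following the strategy along the whole path. Duplicator wins this play, which gives (R-par). Thus (3) holds.

\emph{Suppose that Spoiler has a winning strategy $\tau$.} We build a bundle model refuting~(2). Its worlds are the finite partial plays that follow $\tau$ and end with his choice of a left modal node. Let $\tilde m_s$ be this node for the world $s$. The literals true at $s$ are those in $\Lit(\tilde m_s)$, and $s$ is live iff $\tilde m_s$ is. A live world $s$ has, for each $\tilde t\in\ch(\tilde m_s)$, the possibly empty bundle
\[
U(s,\tilde t):=\{s'\mid s'\text{ is a world extending the play $s$, and }\tilde m_{s'}\in\ch(\tilde t)\}.
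\]
Let $s_0$ consist of Spoiler's first move.

In the tableau game of $B$ at $s_0$, let $\exists$ pick $\tilde m_s$ at each world $s$ and answer $\tilde t$ with $U(s,\tilde t)$. These moves are always legal. In an infinite play the worlds extend one another and form a play following $\tau$, whose left branch is therefore good. So $s_0\in\sem B$.

If also $s_0\in\sem C$, then $\exists$ has a winning strategy $f$ in the tableau game of $C$ at $s_0$. Duplicator can use it against $\tau$. When the play so far is the world $s$ and the right menu is $P$, she picks the node $m$ that $f$ picks at $(P,s)$. This is legal, since $s$ fits $m$ exactly when $\tilde m_s$ supports $m$.
\begin{itemize}
\item If Spoiler picks $t\in\ch(m)$, then $f$ answers $t$ with some bundle $U(s,\tilde t)$, and she plays $\tilde t$. His next move produces a world of this bundle, which she treats as the choice of $\forall$.
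\item If he moves to the grandchildren, his next move produces a world in some bundle of $s$. She treats this as a box move of $\forall$.
\end{itemize}
She is never stuck, and in an infinite play the right branch is good. So she defeats $\tau$, a contradiction. Hence $s_0\notin\sem C$, and (2) fails.
\end{proof}

\subsection{Threads, stamps and the construction of the model}\label{sec:construction}

Fix the data of Theorem~\ref{thm:model}, and assume that all states are natural numbers. Every label asserts or denies the value of each state. We follow each such assertion or denial through the model by a \emph{thread}, which will provide a winning strategy for the corresponding player. Progress is measured by approximants in finite algebras.

Let $\Fin_0$ be the Boolean subalgebra of $\Alg$ generated by $\Sigma$ and the values of all states. Let $\Fin_{h+1}$ be generated by $\Fin_h$ and the elements
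\[
G_k^\sigma(X_1,\dots,X_k)(q)\qquad\text{with }X_1,\dots,X_k\in\Fin_h^Q,
\]
for all the given automata and all $\sigma,k,q$. Every $\Fin_h$ is finite. Write $\lceil a\rceil_h$ for the least element of $\Fin_h$ above $a$. For every ultrafilter $u$ of $\Alg$,
\begin{equation}\label{eq:jump}
\lceil a\rceil_h\in u\quad\Longrightarrow\quad\text{some ultrafilter contains $a$ and agrees with $u$ on $\Fin_h$.}
\end{equation}
Indeed, let $b$ be the atom of $\Fin_h$ in $u$. If $a\land b=\bot$, then $\lceil a\rceil_h\le\neg b$, which is impossible. Any ultrafilter containing $a\land b$ will do.

\begin{definition}[Threads]
A \emph{thread} consists of one of the automata, a player $\sigma$, a state $q$, and natural numbers $h_1<\dots<h_d$, one for each priority of the automaton. These numbers are its \emph{stamps}. When discussing a thread, we write $F,G_k$ for $F^\sigma,G_k^\sigma$.
\end{definition}

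\begin{construction}\label{con:model}
The worlds form a forest, built level by level. Each world $s$ is created with a \emph{provisional} ultrafilter $u_s$ and finitely many inherited threads. We maintain that no two threads at $s$ share a stamp, and that
\begin{equation}\label{eq:invariant}
G_0(q)\in u_s\qquad\text{for each thread at $s$, where $q$ is its state.}
\end{equation}
A stamp is \emph{fresh} at $s$ if it exceeds all stamps used so far at $s$ or its ancestors. For every ultrafilter $u$ there is a root $s$ with $u_s=u$ and no inherited threads. A world $s$ is treated in four steps.

\smallskip\noindent\textbf{Step 1 (New threads).}
For each state $q$ of each automaton, start a thread in state $q$ with fresh stamps. Its player is $\exists$ if $\val_\rho(q)\in u_s$, and $\forall$ otherwise. By~\eqref{eq:dual}, it satisfies~\eqref{eq:invariant}.

\smallskip\noindent\textbf{Step 2 (The label).}
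Set $u:=u_s$, and go through the stamps of all threads at $s$ in a single increasing order. The turn of a stamp $h$ may change $u$, but not on $\Fin_h$. Suppose that $h$ is the stamp $h_k$ of a thread in state $q$. We assign to it a vector $X_k$ such that, after its turn,
\begin{equation}\label{eq:stamp}
X_k\in\Fin_h^Q,\qquad X_k\le G_{k-1}(X_1,\dots,X_{k-1}),\qquad G_k(X_1,\dots,X_k)(q)\in u .
\end{equation}
Here $X_1,\dots,X_{k-1}$ are the vectors of the earlier stamps of the same thread. The element $G_k(X_1,\dots,X_k)(q)$ lies in $\Fin_{h+1}$, so it stays in $u$ during all later turns.

To choose $X_k$, put
\[
g:=G_k(X_1,\dots,X_{k-1},\cdot\,),\qquad H:=G_{k-1}(X_1,\dots,X_{k-1}).
\]
Then $g(H)=H$. Moreover $H\in\Fin_h^Q$ and $H(q)\in u$. For $k=1$ this follows from~\eqref{eq:invariant} and $G_0\in\Fin_0^Q$, and for $k>1$ from~\eqref{eq:stamp} for $h_{k-1}$.

If $k$ favours the player of the thread, put $X_k:=H$ and leave $u$ unchanged. Otherwise $H$ is the least prefixpoint of $g$. Define
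\[
Y_0:=\bot,\qquad Y_{n+1}:=\lceil g(Y_n)\rceil_h .
\]
This sequence is increasing, and it stays below $H$ because $\lceil g(H)\rceil_h=H$. Since $\Fin_h^Q$ is finite, it becomes constant at a prefixpoint of $g$, which must be $H$. So there is a least $n$ with $Y_{n+1}(q)\in u$. We call it the \emph{rank} of the stamp at $s$, and put $X_k:=Y_n$. If $g(Y_n)(q)\in u$, leave $u$ unchanged. If not, the stamp \emph{jumps}: using~\eqref{eq:jump}, replace $u$ by an ultrafilter that contains $g(Y_n)(q)$ and agrees with $u$ on $\Fin_h$. In all cases~\eqref{eq:stamp} holds.

Let $\ell(s)$ be the final $u$. It agrees with $u_s$ on $\Fin_0$. By~\eqref{eq:stamp} and monotonicity, $G_k(X_1,\dots,X_k)\le g(H)=G_{k-1}(X_1,\dots,X_{k-1})$. Combining these inequalities with~\eqref{eq:stamp}, we get for each thread
\begin{equation}\label{eq:chain}
X_p\le G_k(X_1,\dots,X_k)\qquad(0\le k<p\le d).
\end{equation}

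\smallskip\noindent\textbf{Step 3 (Bundles).}
For each ultrafilter $v$ with $\ell(s)Rv$ and each $i\in\mathbb N$, give $s$ the bundle
\[
U_{v,i}:=\{(s,v,i,w,j)\mid vR^\bullet w,\ j\in\mathbb N\}.
\]
These bundles are non-empty and pairwise disjoint. Their members are new worlds, the \emph{children} of $s$. The provisional ultrafilter of $(s,v,i,w,j)$ is $w$.

\smallskip\noindent\textbf{Step 4 (Passing on threads).}
Consider a thread at $s$ in state $q$, and put $X(r):=X_{\Omega(r)}(r)$. By~\eqref{eq:stamp} for $k=d$, we have $F(X)(q)\in\ell(s)$. The thread \emph{marks} each child of $s$ with at most one state.
\begin{itemize}
\item If its player is $\exists$, fix a transition $(\Lambda,D,E)\in\Delta(q)$ whose disjunct in $F^\exists(X)(q)$ belongs to $\ell(s)$. For each bundle $U_{v,i}$ there is then some $r\in E$ with $\bbox X(r)\in v$. Choose one, taking $r=i$ if possible, and mark the whole bundle with it.
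\item If its player is $\forall$, mark $(s,v,i,w,j)$ with $j$ whenever $j\in Q$ and $X(j)\in w$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:mark}
X_{\Omega(r)}(r)\in u_{s'}\qquad\text{whenever $s'$ is marked with $r$.}
\end{equation}
A child $s'$ marked with $r$ inherits the thread, now in state $r$. The stamps $h_1,\dots,h_{\Omega(r)}$ are kept, and the others are replaced by stamps fresh at $s'$. By~\eqref{eq:mark} and~\eqref{eq:chain} with $k=0$, condition~\eqref{eq:invariant} holds at $s'$. A child inherits each thread at most once, so its threads have disjoint sets of stamps.

\smallskip
Finally, put $\lambda(l):=|\rho(l)|$ for every literal $l$. This defines a classical bundle model.
\end{construction}

\subsection{Stabilisation and completion of the proof}\label{sec:stabilisation}

\begin{lemma}[One round]\label{lem:round}
Consider a thread at $s$ in state $q$. Its player can play the round of the acceptance game from $(q,s)$ without getting stuck, so that the next position, if any, is a pair $(r,s')$ with $s'$ marked $r$ by the thread.
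\end{lemma}

\begin{proof}
Let the player be $\exists$. She picks the transition fixed in Step~4, whose literals hold at $s$. She answers a bundle with its mark. Given $r\in D$, we have $\Diamond\bbox X(r)\in\ell(s)$, so $\bbox X(r)\in v$ for some $v$ with $\ell(s)Rv$. Since $r\in E$, the bundle $U_{v,r}$ is marked $r$, and she answers with it.

Let the player be $\forall$, and suppose that $\exists$ picks $(\Lambda,D,E)$. Then $\ell(s)$ contains both $\rho(\Lambda)$ and $F^\forall(X)(q)$. If $\Box\bdia X(r)\in\ell(s)$ for some $r\in D$, he picks this $r$. Otherwise he picks a bundle $U_{v,0}$ with $\bigwedge_{r\in E}\bdia X(r)\in v$. In either case, any answer by $\exists$ leaves a state $r$ and a bundle $U_{v,i}$ with $\bdia X(r)\in v$. He takes $w$ with $vR^\bullet w$ and $X(r)\in w$, and moves to $(s,v,i,w,r)$, which is marked $r$.
\end{proof}

The second half of this proof is the reason for the auxiliary modality. It gives $\forall$ the last move, with which he sends different states to different children.

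Along a path in the forest, the worlds at which a given stamp is present form an interval, since a discarded stamp is never fresh again. Throughout that interval the stamp keeps its place in one inherited thread. On an infinite path, call a stamp \emph{permanent} if its interval is infinite.

\begin{lemma}[Stabilisation]\label{lem:stabilisation}
Let $h$ be permanent on an infinite path, and let it be the $k$-th stamp of its thread. From some point on, its vector is constant and it does not jump. If $k$ does not favour the player of the thread, then the thread visits states of priority $k$ only finitely often on the path.
\end{lemma}

\begin{proof}
We use induction on $h$. There are only finitely many smaller stamps. Go far enough along the path that each of them is either absent for good, or has a constant vector and never jumps again. From there on, the turn of $h$ at a world $s$ begins with $u=u_s$. The vectors $X_1,\dots,X_{k-1}$ of its thread are constant, and hence so are $g$, $H$ and the sequence $(Y_n)$. If $k$ favours the player, the vector is $H$ and there are no jumps.

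Otherwise, let $s,s'$ be consecutive worlds on this part of the path, with ranks $n,n'$. Let $r$ be the state of the thread at $s'$, and put $p:=\Omega(r)$. Since $h$ is kept, $p\ge k$. By~\eqref{eq:mark}, $X_p(r)\in u_{s'}$, where $X_p$ is the vector chosen at $s$.
\begin{itemize}
\item If $p=k$, this says $Y_n(r)\in u_{s'}$. So $n>0$ and $n'<n$.
\item If $p>k$, then $X_p\le g(Y_n)\le Y_{n+1}$ by~\eqref{eq:chain}. So $u_{s'}$ contains $g(Y_n)(r)$ and $Y_{n+1}(r)$. Hence $n'\le n$, and if $n'=n$ the stamp does not jump at $s'$.
\end{itemize}
Thus the rank never increases, and it is eventually constant. After that the vector is constant, the stamp does not jump, and $p=k$ does not occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Take the model of Construction~\ref{con:model}. Condition (M1) is the definition of $\lambda$. Recall that $\ell(s)$ and $u_s$ agree on $\Fin_0$, which contains $\Sigma$ and the values of all states.

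For (M2), if $a\not\le b$, some ultrafilter contains $a\land\neg b$, and the corresponding root lies in $|a|\setminus|b|$. For (M3), if $a\in\Sigma$ and $\bbox a\in v$, then each member of a bundle $U_{v,i}$ has $a$ in its provisional ultrafilter, and so in its label. If $\Diamond\bbox a\in\ell(s)$, some $R$-successor $v$ of $\ell(s)$ contains $\bbox a$. If $\Box\bbox a\in\ell(s)$, all do.

For (M4), consider the thread started at $s$ in state $q$. Its player $\sigma$ is $\exists$ exactly when $s\in|\val_\rho(q)|$, so it suffices to show that $\sigma$ wins from $(q,s)$. By Lemma~\ref{lem:round}, $\sigma$ can make the play follow the thread without getting stuck. If the play is infinite, let $k$ be the least priority that occurs infinitely often. Eventually all priorities are at least $k$, and from then on the $k$-th stamp of the thread is never replaced. It is therefore permanent, and by Lemma~\ref{lem:stabilisation}, $k$ favours $\sigma$.
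\end{proof}

\section{Concluding remarks}

Bundle models serve two purposes here. They make tableau consequence an entailment relation, which explains why it is transitive and preserved by positive contexts. They also let the verifier and the refuter of a normal form be treated by one construction, after which completeness no longer needs a consequence relation. Two questions remain.
\begin{enumerate}
\item \emph{Avoiding normal forms.} Our invariants $\val_\rho(q_x)$ still come from determinisation. The question recalled in~\cite{Tamura26}, whether completeness can be proved without a disjunctive normal form, is not settled here.
\item \emph{Size of derivations.} The proof names the invariants but obtains derivations indirectly, through ultrafilters. We give no bound on their size, and it would be interesting to extract one.
\end{enumerate}

\end{document}
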